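\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{ques}[thm]{Question}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\Vo}{V_{\mathrm{odd}}}

\title{Which Imbalances are Playable? A Landau Theorem, up to a Constant Factor, for Two-Player $RPS$ Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Rock-Paper-Scissors game on $N$ objects is playable if its Nash equilibrium uses every object. This forces $N$ to be odd, and Maimon showed that it forces the $k$ lowest-scoring objects to win at least $\min(k,N-k)$ matches against the others. We prove the converse up to a constant factor. There is an absolute constant $C$ such that every score sequence of odd length $N$ with at least $C\min(k,N-k)$ such wins, for every $k$, belongs to a playable game. The game can be chosen so that each object has equilibrium probability at least $N^{-5}$. Our constant is very large, and no constant below $2$ works. It follows that every score sequence of odd length is within a bounded distance, in each entry, of a playable one, and that the proportion of score sequences of odd length $N$ that are playable is bounded away from zero.
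\end{abstract}

\tableofcontents

\section{Introduction: Scores, Upsets, and Playability}

Generalized Rock-Paper-Scissors ($RPS$) games model competitions that have no single best strategy. In ecology the objects are species, and the species that coexist are those in the support of the Nash equilibrium \cite{AL}. In voting the objects are platforms, and the support is the bipartisan set \cite{LLL}. In a card game the objects are decks, and a designer wants all of them to see play. In each case, the simplest measure of the strength of an object is the number of other objects that it beats.

Maimon \cite{M} asked how unequal these numbers can be when every object sees play, and found the most unequal case. Here we ask which lists of these numbers can occur at all. Without playability, the answer is Landau's theorem \cite{L}. We show that playability changes the answer only in a thin layer along the boundary of Landau's inequalities, and we find the thickness of this layer up to a constant factor.

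We begin with the definitions.

\begin{defi}[$RPS$ Games and Scores]
An $N$-$RPS$ is the symmetric zero-sum game on a tournament with objects $V=\{1,\dots,N\}$. Its payoff matrix $A$, which we call a tournament matrix, is skew-symmetric with $A_{uv}=1$ when $u$ beats $v$. The \emph{score} $s_v$ is the number of objects that $v$ beats, and the \emph{excess} of $v$ is $d_v=s_v-\frac{N-1}{2}$. Thus $A\one=2d$. We number the objects so that $s_1\le\dots\le s_N$, and refer to this number as the \emph{rank}.
\end{defi}

Object $v$ earns $2d_v/N$ against a uniform opponent, so each uniform strategy imbalance of \cite{M} is a function of the score sequence $s$. For a vector $x$ and a set $S$, write $x(S)=\sum_{v\in S}x_v$, and put
\begin{equation}\label{fdef}
f(S)=s(S)-\binom{|S|}{2}=d(S)+\frac{|S|(N-|S|)}{2}.
\end{equation}
In a tournament, $f(S)$ counts the wins of $S$ over its complement. Landau's theorem states that an integer vector is the score vector of a tournament if and only if $f(S)\ge0$ for all $S$ and $f(V)=0$.

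\begin{defi}[Playable]
An $N$-$RPS$ is \emph{playable} if $Ap=0$ for some vector $p$ with positive entries. A score sequence is playable if it is the score sequence of some playable game.
\end{defi}

Every $RPS$ game has a unique Nash equilibrium, and its support has odd size \cite{FR,LLL}. A game is playable exactly when this equilibrium is totally mixed, and the equilibrium strategy is then $p/p(V)$. From now on $N=2n+1\ge3$, so that $d$ is an integer vector.

\begin{defi}[Upset Rate]
Let $c(k)=f(\{1,\dots,k\})$ be the number of wins of the $k$ lowest-ranked objects over the rest. The \emph{upset rate} of $s$ is
\[
\rho(s)=\min_{0<k<N}\frac{c(k)}{\min(k,N-k)}.
\]
\end{defi}

Note that $f(S)\ge c(|S|)$ for every $S$. Landau's inequalities say that $\rho\ge0$, and the balanced sequence has $\rho$ close to $N/4$. In this notation, the combinatorial theorem of \cite{M} is that playable sequences have $\rho\ge1$. The imbalanced $(2n+1)$-$RPS$ of that paper has scores $(1,2,\dots,n,n,n,\dots,2n-1)$ and meets this bound at every $k$. Our main result is the following converse.

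\begin{thm}[Playable Landau Theorem]\label{main}
There is an absolute constant $C\in\mathbb{N}$ such that every score sequence $s$ of odd length $N$ with $\rho(s)\ge C$ is playable. Moreover, some $N$-$RPS$ with scores $s$ gives every object equilibrium probability at least $N^{-5}$.
\end{thm}

By the bound of \cite{M}, the slack $C\min(k,N-k)$ has the right order for every $k$. Example \ref{two} shows that $C$ cannot be replaced by any number below $2$. The constant from our proof is very large, and we do not classify the sequences with $1\le\rho<C$. The following consequences hold with no assumption on the upset rate.

\begin{cor}\label{cons}
Let $s$ be any score sequence of odd length $N$, with excesses $d$.
\begin{enumerate}
\item Appending $4C$ zeros to $d$ gives the list of excesses of a playable $(N+4C)$-$RPS$.
\item There is a playable $N$-$RPS$ whose scores $s'$ satisfy $|s'_v-s_v|\le2C+3$ for all $v$.
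\end{enumerate}
Furthermore, the number of playable score sequences of odd length $N$ is $\Theta(4^NN^{-5/2})$, which is at least a fixed positive proportion of all score sequences of that length.
\end{cor}

The imbalanced game of \cite{M} can be viewed as a first instance of both numbered statements. Its excesses are those of a transitive tournament with two zeros appended, and its scores are within $1$ of $(0,1,\dots,N-1)$. Its rarest objects have probability $3^{-n}$. The proof of the corollary shows that, at a larger but still bounded distance from $(0,1,\dots,N-1)$, all probabilities can be at least $N^{-5}$.

\subsubsection*{Relation to Earlier Work}
Fisher and Ryan \cite{FR} call playable tournaments \emph{positive}. They count them and list those with at most seven objects. Such tournaments are rare, as a uniformly random tournament of odd order is playable with probability $2^{1-N}$ \cite{FRe}. Corollary \ref{cons} shows that their score sequences are nevertheless common. Some properties of a tournament, such as strong connectivity, are determined by its scores, and these are studied in \cite{GKMM}. Playability is more restrictive than strong connectivity, which asks only that $\rho>0$. The closest earlier result to ours is the necessary condition of \cite{M}, and we know of no earlier general sufficient condition.

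Our parity arguments build on the observation behind \cite{FR,LLL} that all tournament matrices of a given order agree modulo $2$. The plan of combining a signed integer solution with a fractional solution is familiar from design theory, for example \cite{K}. The proof of Theorem \ref{main} uses no outside results other than Landau's theorem, the integrality of flows, and the uniqueness of the equilibrium.

In section \ref{scoresect} we prove the necessary condition and three preliminary lemmas. In section \ref{oddsect} we show when a skew-symmetric matrix with odd entries can be replaced by a tournament. Section \ref{constsect} contains the construction, and section \ref{usesect} proves Corollary \ref{cons}.

\section{Upsets in Score Sequences}\label{scoresect}

\subsubsection*{Playable Games Have Upset Rate at Least One}
If $u$ beats $v$ and also beats every object that $v$ beats, then $(Ap)_u>(Ap)_v$ for all positive $p$. Hence no playable game contains such a pair. This gives a short proof of the necessary condition.

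\begin{lem}[Maimon \cite{M}]
A playable score sequence has $\rho\ge1$.
\end{lem}

\begin{proof}
Suppose $f(S)<\min(|S|,N-|S|)$. Then some $v\in S$ beats nothing outside $S$, and some $u\notin S$ beats all of $S$. These form a forbidden pair.
\end{proof}

\begin{ex}[Unplayable Sequences with $\rho=2-1/k$]\label{two}
Fix $k\ge1$ and let $N$ be large and odd. Give the $j$th best object $j+1$ losses for $j<k$, and give the $k$th best object $k$ losses. Make the other $N-k$ scores as equal as possible, so that each is $n-O(k)$. Then $c(N-j)=2j$ for $j<k$ and $c(N-k)=2k-1$, while $c(i)\ge i(N-k-i)/3\ge2\min(i,N-i)$ for $i<N-k$. Thus $\rho=2-1/k$.

In a game with these scores, some top object $u$ loses to at most one of the lower $N-k$ objects. At least $N-3k$ lower objects lose to all $k$ top objects. If the game were playable, each of them would beat an object that beats $u$, and this would have to be the same lower object each time. That object would have score less than $3k$, which is a contradiction.
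\end{ex}

\subsubsection*{Three Preliminary Lemmas}
The \emph{net result} of $u$ against a set $S$ is $\sum_{v\in S}A_{uv}$. The first lemma is the standard way to realize prescribed net results.

\begin{lem}[Rounding]\label{round}
Let $X$ be a real skew-symmetric matrix supported on the edges of a graph, with entries in $[-1,1]$. Suppose each $(X\one)_v$ is an integer with the parity of the degree of $v$. Then there is a skew-symmetric matrix $A$, equal to $\pm1$ on the edges and $0$ elsewhere, with $A\one=X\one$.
\end{lem}

\begin{proof}
Direct the edges arbitrarily and send a flow of $(1+X_{uv})/2$ along the edge from $u$ to $v$. The net outflow at each vertex is an integer. So there is a $0$--$1$ flow with the same net outflows, and it defines $A$.
\end{proof}

\begin{lem}\label{swap}
Let $s$ be a score sequence, $S_+\subseteq S$ and $S_-\subseteq V\setminus S$. If every score in $S_+$ is at least every score in $S_-$, then $f(S)\ge|S_+||S_-|/2$.
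\end{lem}

\begin{proof}
Let $k,i,j$ be the sizes of $S,S_+,S_-$, and assume $i,j>0$. The inequalities $f(S\setminus S_+)\ge0$ and $f(S\cup S_-)\ge0$ read
\[
\frac{f(S)}{i}\ge\frac{s(S_+)}{i}-k+\frac{i+1}{2},\qquad
\frac{f(S)}{j}\ge k+\frac{j-1}{2}-\frac{s(S_-)}{j}.
\]
Adding them gives $f(S)(1/i+1/j)\ge(i+j)/2$.
\end{proof}

The \emph{spread} of a set of objects is the difference between its largest and smallest scores. Landau's inequalities imply
\begin{equation}\label{rank}
\frac{i-1}{2}\le s_i\le\frac{N+i-2}{2}.
\end{equation}
Let $I=\{i:|i-n-1|\le N/6\}$ be the middle third of the ranks. The next lemma finds a place in the sequence with enough room for our construction.

\begin{lem}\label{place}
Suppose $\rho(s)\ge C_0\ge25$ and $N\ge4C_0$. There are a number $R$ with $\sqrt{C_0N}\le R\le N/2$ and a set $J$ of at least $R/10$ objects such that:
\begin{enumerate}
\item $|s_i-(i-1)|\le R$ for all $i\in I$;
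\item $J$ has spread at most $11R$, and each $i\in J$ has $|i-n-1|\le N/4$ and $|d_i|\le3N/8$;
\item $c(k)\ge R^2/20$ whenever $|k-s_i|\le R/20$ for some $i\in J$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $t_i=s_i-(i-1)=c(i)-c(i-1)$. Then $t_{i+1}\ge t_i-1$, and $|t_i|\le N/2$ by \eqref{rank}. Let
\[
R=\max\Big\{\sqrt{C_0N},\ \max_i\big(|t_i|-100\operatorname{dist}(i,I)\big)\Big\}.
\]
This gives (1). In (2), the bound on $d_i$ follows from the bound on $i$ and \eqref{rank}.

If $R=\sqrt{C_0N}$, let $J$ be any $\lceil R/10\rceil$ consecutive ranks in $I$. Then (2) follows from (1). Each $k$ in (3) has $\min(k,N-k)\ge N/20$, so $c(k)\ge C_0N/20$.

Otherwise let the inner maximum be attained at $i_0$, so that $\operatorname{dist}(i_0,I)\le N/200$. By the symmetry that reverses all results, we may assume $t_{i_0}>0$. Let $J$ consist of the ranks in $[i_0,i_0+R/10]$. For $i\in J$ we have $0.9R\le t_i\le t_{i_0}+10R$, and (2) follows. For $k$ as in (3), write $k=i-1+j$, so that $|j-t_i|\le R/20$. Then
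\[
c(k)\ge\sum_{a=0}^{j-1}(t_i-a)\ge\frac{t_i^2-(j-t_i)^2}{2}\ge\frac{R^2}{20}.\qedhere
\]
\end{proof}

\section{Replacing Odd Matrices by $RPS$ Games}\label{oddsect}

We have to solve $A\one=2d$ and $Ap=0$ exactly, and it is easier to do so if some entries of $A$ may be large. Call a skew-symmetric integer matrix \emph{odd} if all of its off-diagonal entries are odd. The lemma in this section removes the large entries afterwards. We write $\nrm{\cdot}$ for the largest absolute value of an entry, and $e_k$ for a coordinate vector.

\begin{lem}[Replacement]\label{replace}
Let $\gamma=10^{-4}$, let $K$ be a set of sufficiently large size $M$, and let $W$ be a power of two with $M\le W\le M^{30}$. Let $w\in\Z^K$ have level sets $Y_j=\{k:w_k=j\}$, and put $P=W|Y_W|$. Suppose that:
\begin{enumerate}
\item $w$ takes at most $\sqrt M$ values;
\item $|Y_j|\ge M^{3/4}$ for each $j\in\mathcal T=\{0,2,4,8,\dots,W\}$, while $|Y_1|\ge40$ and $\max(|Y_0|,|Y_1|)\ge M/3$;
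\item $-W<w_k\le W$ with at most two exceptions, and these have $|w_k|\le\gamma P$.
\end{enumerate}
If $B$ is an odd matrix on $K$ with $\nrm{B\one}\le\gamma M$ and $\nrm{Bw}\le\gamma P$, then there is a tournament matrix $A$ on $K$ with $A\one=B\one$ and $Aw=Bw$.
\end{lem}

\begin{proof}
Write $a\wedge b=ab^\top-ba^\top$. Suppose $a\cdot\one=b\cdot w=1$ and $a\cdot w=b\cdot\one=0$. For a skew-symmetric $G$, define
\[
\Pi_{a,b}(G)=(G\one)\wedge a+(Gw)\wedge b-(\one\cdot Gw)\,a\wedge b.
\]
Since $\one\cdot G\one=w\cdot Gw=0$ and $w\cdot G\one=-\one\cdot Gw$, we have
\begin{equation}\label{pi}
\Pi_{a,b}(G)\one=G\one,\qquad\Pi_{a,b}(G)w=Gw.
\end{equation}
Fix $\iota\in\{0,1\}$ with $|Y_\iota|\ge M/3$.

\medskip\noindent\emph{Step 1: Removing the small level sets.}
Let $S$ be the union of the level sets of size less than $40$, and let $K'=K\setminus S$. Then $S$ contains the exceptions in (3), $|S|\le40\sqrt M$, and $\sum_{k\in S}|w_k|\le3\gamma P$. Choose any tournament on $S$. To complete the row of an object of $S$, we need $\zeta\in\{\pm1\}^{K'}$ with prescribed values of $\zeta\cdot\one$ and $\zeta\cdot w$. These values have absolute value at most $2\gamma M$ and $4\gamma P$. As $B$ is odd, they have the parities of $|K'|$ and $w(K')$.

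Start with a $\zeta$ whose sum on each level set is $0$ or $\pm1$. The two values must then be changed by $2\alpha$ and $2\beta$, for integers with $|\alpha|\le2\gamma M$ and $|\beta|\le3\gamma P$. Let $u=\lfloor\beta/W\rfloor$. By flipping signs, change the sum of $\zeta$ on $Y_W$ by $2u$ and its sum on $Y_\iota$ by $2(\alpha-u)$. Now $\zeta\cdot\one$ is correct, and $\zeta\cdot w$ must still be changed by $2\beta'$, where $|\beta'|<W+M\le2W$. For each power $j$ in the binary expansion of $|\beta'|$, flip one sign in $Y_j$ and an opposite sign in $Y_0$. In total we flip fewer than a quarter of the signs of any level set, so all of these flips are available.

Let $A_1$ be any tournament matrix with the rows just chosen for $S$. The matrix $G=B-A_1$ has even entries, and $G\one$ and $Gw$ vanish on $S$. Take $k_0\in Y_0$, $k_1\in Y_1$, $a=e_{k_0}$ and $b=e_{k_1}-e_{k_0}$. Then $A_1+\Pi_{a,b}(G)$ is odd and agrees with $A_1$ off $K'\times K'$. By \eqref{pi} it acts on $\one$ and $w$ as $B$ does. It remains to replace its restriction $B'$ to $K'$, which satisfies
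\[
\nrm{B'\one}\le2\gamma M,\qquad\nrm{B'w}\le4\gamma P.
\]
From here on we work in $K'$.

\medskip\noindent\emph{Step 2: A fractional solution.}
Now take
\[
b=\frac{1}{W-\iota}\left(\frac{\one_{Y_W}}{|Y_W|}-\frac{\one_{Y_\iota}}{|Y_\iota|}\right),\qquad a=\frac{\one_{Y_\iota}}{|Y_\iota|}-\iota b.
\]
Then $\nrm b\le4/P$ and $\nrm a\le4/M$. So $X=\Pi_{a,b}(B')$ has $\nrm X\le(16+32+128)\gamma\le1/10$.

\medskip\noindent\emph{Step 3: Integer net results against each level set.}
Let $\mathcal J$ be the set of values of $w$ on $K'$, and let $\Lambda=\{u\in\R^{\mathcal J}:\sum u_j=\sum ju_j=0\}$. We choose an integer vector $\beta^j\in\Lambda$ for each $j\in\mathcal J\setminus\{0,2\}$. For $j\in\mathcal T$, take $\beta^j=e_j-2e_{j/2}+e_0$. For $j\notin\mathcal T$, write $2|j|$ as the sum of a set $\mathcal T_j\subseteq\mathcal T\setminus\{0\}$, and take
\[
\beta^j=2(e_j-e_0)-\operatorname{sgn}(j)\sum_{i\in\mathcal T_j}(e_i-e_0).
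\]
These $|\mathcal J|-2$ vectors form a triangular system, so they are a basis of $\Lambda$. Let $\tau_j$ be the sum of the absolute values of their $j$th coordinates. Then $\tau_j=2$ for $j\notin\mathcal T$, and $\tau_j=O(\sqrt M\log M)$ for $j\in\mathcal T$. In both cases $\tau_j\le|Y_j|/20$.

For $k\in K'$ and $i,j\in\mathcal J$, put
\[
g_j(k)=\frac12\sum_{k'\in Y_j}(X-B')_{kk'},\qquad\Gamma_{ij}=\sum_{k\in Y_i}g_j(k).
\]
By \eqref{pi}, $g(k)\in\Lambda$. Thus $\Gamma$ is skew-symmetric with rows in $\Lambda$, so it is a real combination of the matrices $\beta^{r}\wedge\beta^{r'}$ with $r<r'$. Round the coefficients to integers to obtain $\Gamma'$, with $|\Gamma'_{ij}-\Gamma_{ij}|\le\tau_i\tau_j$.

For each $k\in Y_i$, add to $g(k)$ the $i$th row of $(\Gamma'-\Gamma)/|Y_i|$. The resulting vectors sum over $Y_i$ to the $i$th row of $\Gamma'$, which has integer coordinates in our basis. Round their coordinates in this basis up or down, preserving the sum. We obtain integer vectors $g'(k)\in\Lambda$ with
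\[
|g'_j(k)-g_j(k)|\le\frac{\tau_i\tau_j}{|Y_i|}+\tau_j\le2\tau_j.
\]
Define $n_j(k)=\sum_{k'\in Y_j}B'_{kk'}+2g'_j(k)$. This integer has the parity of $|Y_j\setminus\{k\}|$, and $|n_j(k)|\le|Y_j|/10+4\tau_j\le|Y_j|/3$. Since $g'(k)\in\Lambda$,
\begin{equation}\label{nets}
\sum_jn_j(k)=(B'\one)_k,\qquad\sum_jj\,n_j(k)=(B'w)_k.
\end{equation}
Also, $n_{ij}=\sum_{k\in Y_i}n_j(k)$ is skew-symmetric in $i$ and $j$.

\medskip\noindent\emph{Step 4: The tournament.}
For $k\in Y_i$ and $k'\in Y_j$, consider the entry
\[
\frac{n_j(k)}{|Y_j|}-\frac{n_i(k')}{|Y_i|}-\frac{n_{ij}}{|Y_i||Y_j|}\in[-1,1].
\]
These entries form a skew-symmetric matrix in which $k$ has net result $n_j(k)$ against $Y_j$. Apply Lemma \ref{round} inside each level set and between each pair of level sets. This gives a tournament with the same net results, and \eqref{nets} finishes the proof.
\end{proof}

\section{Playable $RPS$ Constructions with Given Scores}\label{constsect}

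We now prove Theorem \ref{main}. If $d=0$, any regular tournament works, so assume $d\ne0$. Fix
\[
\varepsilon=10^{-6},\qquad\eta=10^{-9},\qquad\kappa=10^{15},\qquad h=20\kappa.
\]
We assume that $\rho(s)\ge C_0$ for a sufficiently large absolute constant $C_0$, and that $N\ge N_0$ for a sufficiently large $N_0$ depending on $C_0$. This suffices with $C=\max(C_0,N_0)$, because $\rho(s)\le s_1<N$. The constants in $O(\cdot)$ are absolute and do not depend on $C_0$.

The main difficulty is that an object may be able to afford only boundedly many upsets, and these must make its payoff exactly zero. We therefore put nearly all of the weight on a block $K_1$ of objects with similar scores, and on a bounded set $H$ of counterweights. An object outside a small core $K\supseteq K_1$ has the same result against almost all of $K_1$, and it cancels this through its results against $H$. It removes the small remaining error by boundedly many exceptional results in $K_1$, which spell out that error in a large base. Lemma \ref{replace} then settles the equations of the core.

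\subsection{Choosing the Core and the Counterweights}

\subsubsection*{The Core}
Let $\delta=d/\gcd(d_1,\dots,d_N)$. Take $R$ and $J$ from Lemma \ref{place}, and put $M=\lfloor\varepsilon R\rfloor$ and $m=\lfloor\eta M\rfloor$. As $C_0$ is large,
\begin{equation}\label{msize}
100\sqrt N\le m\le M\le\varepsilon N.
\end{equation}
At least $R/40$ objects of $J$ have the same value of $\delta$ modulo $4$. Cut them into runs of $M$ consecutive objects. One run has spread at most $600M$. We call it the \emph{core} $K$, and we call the objects of $V\setminus K$ \emph{outside} objects.

Let $\Vo$ be the set of objects on which $\delta$ has the opposite parity to its parity on $K$. The vector $\delta$ has an odd entry because it is primitive. It has an even entry because it has odd length and sum zero. So we may fix an object $v_0\in\Vo$, and it is an outside object.

Choose $K_s\subseteq K$ of size $O(\log N)$ such that the vectors $(1,d_k)$ with $k\in K_s$ generate the same subgroup of $\Z^2$ as those with $k\in K$. This can be done greedily, since a nonzero greatest common divisor of differences at least halves whenever it changes. Cutting $K\setminus K_s$ into runs, we find a set $K_1\subseteq K\setminus K_s$ of size $m$ and spread at most $1000m$. Put $K_0=K\setminus K_1$.

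\begin{defi}[Cell]
A \emph{cell} is an ordered set of four objects such that $\xi\cdot d=0$, where the \emph{cell vector} $\xi$ equals $(1,-1,-1,1)$ on these objects and zero elsewhere.
\end{defi}

Pair off consecutive objects of $K_1$. The score differences of the pairs sum to at most $1000m$, so they take $O(\sqrt m)$ values. Two pairs with the same difference form a cell. Hence all but $O(\sqrt m)$ objects of $K_1$ can be grouped into disjoint cells.

Let $D=\lceil N^{1/10}\rceil$, and let $W$ be the power of two in $[N^{10},2N^{10})$. We partition $K_1$ as follows, and define a vector $\omega$ supported on $K_1$.
\begin{itemize}
\item For each $0\le i<80$ and $0\le a<3D$, take $\lfloor m/(2000D)\rfloor$ cells, said to be of \emph{type} $(i,a)$. On such a cell, $\omega=(2aD^i,0,0,0)$. These cells use at most $0.48m$ objects, and they are the only cells considered from now on.
\item Take two objects $z_1,z_2$ with $d_{z_1}\le d_{z_2}$. On these, $\omega=0$.
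\item Split the rest into sets $L_0,L_1,L_2,L_4,L_8,\dots,L_W$, with $\omega=j$ on $L_j$. Here $|L_1|=40$, $|L_W|\ge m/2$, and each of the other sets has size $\lceil M^{3/4}\rceil$.
\end{itemize}
Fix $k_0\in L_0$. Define
\[
x^0=\lfloor D^{80}/2\rfloor,\qquad\Omega_0=2x^0+4D\sum_{i=0}^{79}D^i=O(N^8),
\]
and define $Q$ by
\begin{equation}\label{Q}
\kappa Q=\omega(K_1)+Q/2-2\Omega_0.
\end{equation}
As $mW/2\le\omega(K_1)\le mW$, we have $mW/4\le\kappa Q\le2mW$. For $j=1,2$, put $\Delta_j=\omega\cdot d/Q+d_{z_j}/2$. By \eqref{Q}, $\Delta_j$ is $\kappa+O(N^{-2})$ times a weighted average of $d$ over $K_1$. In particular,
\begin{equation}\label{Delta}
|\Delta_j-\kappa d_{k_0}|\le1000\kappa m+1.
\end{equation}

\subsubsection*{The Counterweights}
List the outside objects by rank as $u_1,u_2,\dots$, and consider the $h$-element sets $\{u_i,u_{i+2},\dots,u_{i+2h-2}\}$. The average excess on the first such set is at most that on the $2h$ lowest-ranked objects, which is at most $0$. If some $k\in K$ has $d_k>0$, then at least $N/4$ objects have rank at least $k$. The objects below $k$ then have average excess at most $-d_k/3$, and so do the lowest $2h$. Hence the first set has total excess at most $-\Delta_1$. Symmetrically, the last has total excess at least $-\Delta_1$.

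So there are two successive sets $H_1,H_2$, which are disjoint, with $d(H_1)\le-\Delta_1\le d(H_2)$. Put $H=H_1\cup H_2$ and $\mu_j=d(H_j)+\Delta_j$. Then
\begin{equation}\label{mu}
\mu_1\le0\le\mu_2,\qquad\mu_2-\mu_1\le\operatorname{spread}(H)+500m.
\end{equation}
Let $\chi_u=1$ on the upper half of each $H_j$ by rank, and $\chi_u=-1$ on the lower half.

\begin{lem}\label{counter}
For $j=1,2$ we have $|\mu_j|\le100R$. The average of $|d_u|$ on $H_j$ is at most $0.28N$, and $\chi_ud_u\ge-0.4N$ for all $u\in H_j$.
\end{lem}

\begin{proof}
The set $H$ lies within $2h+M$ consecutive ranks, so by \eqref{rank} its spread is at most $0.51N$. Thus $|\mu_j|\le N$. Since $|\Delta_j|\le(\kappa+1)3N/8$, the average of $d$ on $H_j$ is at most $N/40$ in absolute value. The mean absolute deviation is at most half of the spread, which gives the bound $0.28N$. If $\chi_ud_u<-0.4N$, then $\chi_ud$ is below $-0.4N$ on half of $H_j$ and below $0.11N$ on the rest. This contradicts the bound on the average.

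It remains to bound $\mu_j$ when $R<N/100$. By Lemma \ref{place}(1) and monotonicity, ranks above $n+1+N/20$ then have $d>N/40$, and ranks below $n+1-N/20$ have $d<-N/40$. The set $H$ cannot lie entirely in either range, so $H\subseteq I$. Its spread is therefore at most $2R+2h+M$, and \eqref{mu} applies.
\end{proof}

Choose $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2=1$ and $\lambda_1\mu_1+\lambda_2\mu_2=0$. Our approximate equilibrium is
\begin{equation}\label{ptilde}
\tilde p=N^6\one+\omega+Q\sum_{j=1}^2\lambda_j\Big(\one_{H_j}+\frac12e_{z_j}\Big).
\end{equation}
It satisfies $\tilde p\cdot d=Q(\lambda_1\mu_1+\lambda_2\mu_2)=0$. This is a necessary condition, since any skew-symmetric $B$ with $B\one=2d$ has $\one\cdot Bp=-2d\cdot p$ for all $p$.

\subsection{This Construction has the Given Scores}

Let $U=V\setminus(K\cup H)$, and let $U(t)$ be the set of its $t$ lowest-ranked objects. Put $\theta=s_{k_0}-\lfloor M/2\rfloor$. Extend $\chi$ to $U$ by $\chi_v=-1$ on $U(\theta)$ and $\chi_v=1$ on the rest.

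A \emph{labeling} gives each outside object $v$ an integer $0\le x_v<D^{80}$. For each labeling $x$, we now decide all matches that are not inside $K$. Only the matches between outside objects and cells will depend on $x$.

\subsubsection*{Outside Objects Against $K_1$}
By default, an outside object $v$ has result $\chi_v$ against each object of $K_1$. We reverse this result in three cases:
\begin{itemize}
\item against $z_j$, if $v\in H_j$;
\item against all of $L_1$, if $v=v_0$;
\item for each $0\le i<80$, against two whole cells, of types $(i,a)$ and $(i,2D+x_{v,i}-a)$. Here $x_{v,i}$ is the $i$th digit of $x_v$ in base $D$, and $0\le a<D$ is chosen below.
\end{itemize}
Each $v$ has at most $700$ reversed results, and their number does not depend on $x$. The cells reversed by $v$ have total $\omega$-weight
\begin{equation}\label{digits}
\Omega_0+2(x_v-x^0).
\end{equation}

For each $i$, group the outside objects by their $i$th digit, and within each group let $a$ cycle through $0,\dots,D-1$. Each type is then requested by at most $N/D+D$ objects. Deal these objects cyclically among the cells of that type, starting with the members of $H$. Each cell is then reversed by at most one member of $H$. By \eqref{msize}, it is reversed by at most $9000N/m\le m$ objects in all.

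\subsubsection*{Matches Inside $H$}
We give $u\in H_j$ net result $-(\kappa-1)\chi_u$ against $H_j$, and net result $-\kappa\chi_u$ against $H\setminus H_j$. This is possible by Lemma \ref{round}, applied to the entries $(\kappa-1)(\chi_{u'}-\chi_u)/h$ and $\kappa(\chi_{u'}-\chi_u)/h$ respectively. The parities are correct because $\kappa$ and $h$ are even.

\subsubsection*{Matches Between $H$ and $U\cup K_0$}
Let $Z=U\cup K_0$, so that $|Z|=N-m-2h$, and fix $j$. To reach its score, $u\in H_j$ needs net result
\[
a_u=2d_u-\chi_um+O(1)
\]
against $Z$, and $a_u$ has the parity of $|Z|$. As $\rho(s)\ge C_0$, we have $|d_u|\le n-C_0$, which gives $\chi_ua_u\le|Z|$. Lemma \ref{counter} gives $\chi_ua_u\ge-|Z|$. Hence $\alpha_u=a_u/|Z|$ lies in $[-1,1]$. The same lemma shows that the average of $|\alpha_u|$ on $H_j$ is at most $0.6$.

We also prescribe the total result $b_v=\sum_{u\in H_j}A_{uv}$ of $H_j$ against each $v\in Z$. For $v\in U$, let $b_v=\kappa\chi_v$. These values sum to $\kappa(|U|-2\theta)=-2\kappa d_{k_0}+O(1)$. The amount left for $K_0$ is the even integer
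\[
a(H_j)-b(U)=2\mu_j-2(\Delta_j-\kappa d_{k_0})+O(1).
\]
By \eqref{Delta} and Lemma \ref{counter}, its absolute value is at most $200R+2000\kappa m+O(1)$. Split it as equally as possible into even integers $b_k$ for $k\in K_0$. Then
\begin{equation}\label{bk}
|b_k|\le3000\eta\kappa\qquad(k\in K_0).
\end{equation}
Now $|b_v|\le\kappa$ on all of $Z$, and the average of $b$ on $Z$ is $\bar b=\sum_u\alpha_u$. Consider
\[
X_{uv}=\alpha_u+(1-|\alpha_u|)\,\frac{b_v-\bar b}{\sum_{u'\in H_j}(1-|\alpha_{u'}|)}\qquad(u\in H_j,\ v\in Z).
\]
The denominator is at least $0.4h=8\kappa$, so $|X_{uv}|\le1$. The row sums are $a_u$ and the column sums are $b_v$. Lemma \ref{round} decides these matches, and every member of $H$ now has its required score.

\subsubsection*{Matches Between $K_0$ and $U$}
Each $k\in K_0$ beats $U(\theta_k)$ and loses to the rest of $U$, where initially $\theta_k=s_k-\lfloor M/2\rfloor$. For $k\in K_1$, write $\theta_k=\theta$. For $k\in K$, let $\sigma_k$ be $2d_k$ minus the net result of $k$ against the outside objects. This is the net result that $k$ still needs inside $K$, and it has the parity of $M-1$.

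On $K_0$ we have $\sigma_k=O(1)$. On $K_1$ we have $|\sigma_k|\le2|d_k-d_{k_0}|+2m+O(1)\le3000m$. The sum $\sigma(K)$ is even, does not depend on $x$, and is at most $3000m^2+O(M)$ in absolute value. Changing one $\theta_k$ by $1$ changes this sum by $2$. So, by moving each $\theta_k$ with $k\in K_0$ by at most $m$, we can arrange that for every labeling
\begin{equation}\label{sigma}
\sigma(K)=0,\qquad\nrm\sigma\le3000m,\qquad|\theta_k-s_{k_0}|\le700M\quad(k\in K).
\end{equation}

\subsubsection*{Matches Inside $U$}
\begin{lem}
The matches inside $U$ can be chosen, independently of $x$, so that each $v\in U$ has score $s_v$.
\end{lem}

\begin{proof}
Let $r_v$ be the net result that $v$ still needs inside $U$. It does not depend on $x$, and it has the parity of $|U|-1$. Also $r(U)=0$, since $d(V)=\sigma(K)=0$. By Landau's theorem, we must show for all $S\subseteq U$ that
\[
f_U(S)=\tfrac12\big(r(S)+|S||U\setminus S|\big)\ge0.
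\]
Reversing all results and the order of the ranks exchanges the inequalities for $S$ and $U\setminus S$. We use the bound on the thresholds only in the form $|\theta_k-s_{k_0}|\le1000M$. This bound and all other facts used below also hold after the reversal. So we may assume $|S|\le|U|/2$.

Let $K_S=\{k\in K:\theta_k\le|S|\}$, $T=S\cup K_S$ and $F=f(T)$. As $|T|\le0.6N$, we have $F\ge C_0|S|/2$. By \eqref{fdef},
\begin{equation}\label{split}
F=f_U(S)+F_K+F',\qquad F_K=\tfrac12\big(\sigma(K_S)+|K_S||K\setminus K_S|\big),
\end{equation}
where $F'$ counts the wins of $T$ over $V\setminus T$ that have already been decided.

If $K_S\ne\emptyset$, then $|S|\ge N/10$. So, whether or not $K_S$ is empty, the wins over $H$ and the reversed results contribute $O(|S|)\le F/3$ to $F'$. Every other win counted by $F'$ comes from a match between $U$ and some $k\in K$ that follows the threshold $\theta_k$. Put $S_+^k=S\setminus U(\theta_k)$ and $S_-^k=U(\theta_k)\setminus S$. The object $k$ accounts for at most $|S_-^k|$ such wins if $k\in K_S$, and at most $|S_+^k|$ otherwise. Since $|S_+^k|-|S_-^k|=|S|-\theta_k$, in both cases this bound equals
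\[
\nu_k=\min(|S_+^k|,|S_-^k|).
\]
Lemma \ref{swap}, applied to $T$, gives $|S_+^k||S_-^k|\le2F$.

Suppose first that $\big||S|-s_{k_0}\big|\ge2000M$. Then $K_S$ is empty or all of $K$, so $F_K=0$. The larger of $S_+^k$ and $S_-^k$ has at least $1000M$ elements, so $\sum_k\nu_k\le F/500$.

Otherwise $\big||T|-s_{k_0}\big|\le2001M\le R/20$, and Lemma \ref{place}(3) gives $F\ge R^2/20\ge100M^2$. Then $F_K\le M^2\le F/100$, and $\sum_k\nu_k\le M\sqrt{2F}\le F/7$.

In both cases $F_K+F'\le F$, and \eqref{split} gives $f_U(S)\ge0$.
\end{proof}

Finally, fill $K\times K$ with an odd matrix whose row sums are $\sigma$. One choice is $A_0+(\sigma-A_0\one)\wedge e_{k_0}$, for any tournament matrix $A_0$ on $K$. For each labeling $x$, we have now built an odd matrix $B^x$ on $V$ with
\[
B^x\one=2d,
\]
whose off-diagonal entries outside $K\times K$ are $\pm1$.

\subsection{This Construction can be Made Playable}

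Let $B^0$ be the matrix of the labeling in which every label is $x^0$. We first check that $\tilde p$ nearly solves the outside equations. Set aside the term $N^6\one$ of $\tilde p$, and the reversal of $v_0$ against $L_1$. By \eqref{Q} and \eqref{digits}, an object $v\in U$ then earns $\chi_v\kappa Q$ from $K_1$, and it earns $-\chi_v\kappa Q$ from $H$. An object $u\in H_j$ earns $\chi_u(\kappa-\lambda_j)Q$ from $K_1$, because of its reversal against $z_j$, and it earns $-\chi_u(\kappa-\lambda_j)Q$ from $H$. Both totals are zero. Restoring the two omitted terms gives
\begin{equation}\label{approx}
|(B^0\tilde p)_v|\le2|d_v|N^6+80\le N^7\qquad(v\notin K).
\end{equation}

\subsubsection*{The Weights Must Satisfy Congruences}
The labels will change payoffs only by multiples of $4$, so we need weights in the right residue classes. We read these off from a kernel vector. As $N$ is odd, $B^0$ has a nonzero rational kernel vector $q$, whose entries may have either sign. It satisfies $q\cdot d=0$, and it is not constant because $d\ne0$. Scale $q$ so that $y=2(q-q_{k_0}\one)$ is a primitive integer vector. We say that an outside object \emph{separates} $k,k'\in K$ if it beats exactly one of them in $B^0$.

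\begin{lem}\label{parity}
The entry $y_v$ is odd exactly when $v\in\Vo$. For $k,k'\in K$, the integer $q_k-q_{k'}$ has the parity of the number of objects of $\Vo$ that separate $k$ and $k'$.
\end{lem}

\begin{proof}
The integer vector $B^0y=-4q_{k_0}d$ is a multiple of the primitive vector $\delta$. So $B^0y=t\delta$ with $t\in\Z$. As $B^0$ is odd, $(B^0y)_v\equiv y(V)-y_v\pmod2$. The vector $y$ has entries of both parities, so $t$ is odd and $y_v\equiv\delta_v-\delta_{k_0}\pmod2$. This is the first claim.

For distinct $k,k'\in K$ we have $\delta_k\equiv\delta_{k'}\pmod4$. Subtracting the two rows gives
\[
B^0_{kk'}(y_k+y_{k'})+\sum_{v\ne k,k'}(B^0_{kv}-B^0_{k'v})y_v\equiv0\pmod4.
\]
As $y_k$ and $y_{k'}$ are even, the first term is congruent to $y_k-y_{k'}=2(q_k-q_{k'})$. A term of the sum is $2$ modulo $4$ if $v\in\Vo$ separates $k$ and $k'$, and is $0$ modulo $4$ otherwise.
\end{proof}

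Fix $i$ with $d_i\ne0$. The integer vectors $d_ie_v-d_ve_i$ span $d^\perp$, which contains $\tilde p-q$. By rounding coefficients, we find $y'\in\Z^V$ with $y'\cdot d=0$ such that $p'=q+4y'$ satisfies $\nrm{p'-\tilde p}\le4N^2$. Put $p_0=p'_{k_0}$.

By Lemma \ref{parity}, $p'_k-p_0$ is odd on $L_1$, even on every other $L_j$, and of constant parity on each cell. We may therefore choose integers $y''_k=O(N^2)$, for $k\in K\setminus K_s$, so that $p'_k+2y''_k-p_0$ equals:
\begin{itemize}
\item $j$ on $L_j$;
\item either $\omega$ or $\omega+\xi$ on each cell, where $\xi$ is its cell vector;
\item $0$ or $1$ at each object of $K_0\setminus K_s$.
\end{itemize}
Let $y''$ be zero on $z_1$, $z_2$ and the outside objects.

By the choice of $K_s$, we can choose integer values of $y''$ on $K_s$ so that $y''\cdot\one=y''\cdot d=0$. These values can be taken to be $O(N^4)$. If $d$ is constant on $K_s$, one nonzero value suffices. Otherwise take $i,j\in K_s$ with $d_i\ne d_j$. There is a real solution of size $O(N^4)$ supported on $\{i,j\}$. The homogeneous solutions are spanned by the integer vectors
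\[
(d_i-d_j)e_k+(d_j-d_k)e_i+(d_k-d_i)e_j\qquad(k\in K_s),
\]
so an integer solution can be moved to within $O(N^2)$ of the real one.

Put $p=p'+2y''$. Then $p\cdot d=0$, $\nrm{p-\tilde p}=O(N^4)$, and
\[
B^0p=4B^0y'+2B^0y''.
\]
This vector is even. For $v\notin K$ we have $(B^0y'')_v\equiv y''(K)=0\pmod2$, so $(B^0p)_v$ is divisible by $4$. By \eqref{approx}, also $|(B^0p)_v|\le2N^7$.

\subsubsection*{The Labels Solve the Outside Equations}
For each outside object, set
\[
x_v=x^0+\chi_v(B^0p)_v/4.
\]
This is a labeling, since $D^{80}\ge N^8$. On each cell, the sum of $p$ is $4p_0$ plus the sum of $\omega$. So \eqref{digits} gives
\[
(B^xp)_v=(B^0p)_v-4\chi_v(x_v-x^0)=0\qquad(v\notin K).
\]

\subsubsection*{The Cells Repair the Parities in the Core}
Write $B^x-B^0=2G$, so that $G$ is an integer matrix with $G\one=0$. The integer $2(p_v-p_0)$ is odd exactly on $\Vo$. Hence, for $k\in K$,
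\[
(B^xp)_k=(B^0p)_k+\sum_vG_{kv}\cdot2(p_v-p_0)\equiv\sum_{v\in\Vo}G_{kv}\pmod2.
\]
The last sum is constant on each cell, and it vanishes if $k$ is in no cell. So $B^xp$ is an integer vector that is odd exactly on a union of cells.

For a cell vector $\xi$, the vector $B^x\xi$ vanishes on the outside objects, because each of them has a single result against the whole cell. It is odd exactly on that cell, because $(B^x\xi)_k\equiv\xi(V)-\xi_k\pmod2$. Let $p^*$ be $p$ plus the cell vectors of the cells on which $B^xp$ is odd. Then $p^*\cdot d=0$, and $E=B^xp^*$ is an even vector supported on $K$. Moreover $E\cdot p^*=0$ and $E\cdot\one=-2d\cdot p^*=0$.

Take $k_1\in L_1$, so that $p^*_{k_1}-p^*_{k_0}=1$, and put
\[
B=B^x-E\wedge(e_{k_1}-e_{k_0}).
\]
This matrix is odd, agrees with $B^x$ off $K\times K$, and satisfies
\begin{equation}\label{exact}
B\one=2d,\qquad Bp^*=0.
\end{equation}

\subsubsection*{The Core can be Replaced by a Tournament}
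Let $B_K$ be the restriction of $B$ to $K$, and let $w_k=p^*_k-p_0$ for $k\in K$. We check the hypotheses of Lemma \ref{replace}. By \eqref{msize}, $M\le W\le M^{30}$. The vector $w$ is integral and takes $O(D+\log N)\le\sqrt M$ values. Its level sets contain the sets $L_j$, and $w$ is $0$ or $1$ on $K_0\setminus K_s$. This gives (1) and (2), and shows that $P\ge mW/2$. All entries lie in $(-W,W]$ except possibly those of $z_1$ and $z_2$, which have absolute value at most $Q\le\gamma P$. This gives (3).

By \eqref{sigma}, $\nrm{B_K\one}=\nrm\sigma\le\gamma M$. By \eqref{exact} and \eqref{ptilde}, for $k\in K$,
\[
(B_Kw)_k=-p_0\sigma_k-\sum_{v\notin K}B_{kv}p^*_v=-Q\sum_{j=1}^2\lambda_j\sum_{u\in H_j}B_{ku}+O(N^7).
\]
For $k\in K_0$, the inner sum is bounded by \eqref{bk}. For $k\in K_1$ it is at most $2$ in absolute value. Indeed $\chi(H_j)=0$, so the sum is zero for $z_1$ and $z_2$, and every other object of $K_1$ is reversed by at most one member of $H$. Therefore
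\[
\nrm{B_Kw}\le3000\eta\kappa Q+O(N^7)\le6000\eta mW+O(N^7)\le\gamma P.
\]

Lemma \ref{replace} gives a tournament matrix on $K$ that acts on $\one$ and $w$, and hence on the restriction of $p^*$, as $B_K$ does. Substituting it for $B_K$ turns $B$ into a tournament matrix $A$ with $A\one=2d$ and $Ap^*=0$.

Finally, $\nrm{p^*-\tilde p}=O(N^4)$. So every entry of $p^*$ is at least $N^6/2$, and
\[
p^*(V)\le2N^7+mW+(h+1)Q\le50mW\le N^{11}/2.
\]
The game is therefore playable, and each object has equilibrium probability at least $N^{-5}$. This completes the proof of Theorem \ref{main}. \qed

\section{Consequences: Arbitrary Scores, Ecosystems, and Card Games}\label{usesect}

\subsection{Every Score Sequence of Odd Length is Nearly Playable}

\begin{proof}[Proof of Corollary \ref{cons}]
For (1), let $f'$ be the function \eqref{fdef} of the extended list, which has length $N'=N+4C$. Suppose $S$ contains $a$ old objects and $b$ new ones. Landau's inequality for the old objects gives $d(S)\ge-a(N-a)/2$, so
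\[
2f'(S)\ge a(4C-b)+b(N-a)+b(4C-b).
\]
The right side is at least $(4C-b)|S|$ and at least $b(N'-|S|)$. One of $b$ and $4C-b$ is at least $2C$. So the extended list comes from a score sequence with upset rate at least $C$, and Theorem \ref{main} applies.

For (2), a regular tournament works if $N<4(C+1)$. Otherwise let $t=4(C+1)/N$, and round the entries of $(1-t)d$ up or down to get an integer vector $d'$ with sum zero. On a set of size $k$, the rounding errors sum to at most $\min(k,N-k)$ in absolute value. So the function \eqref{fdef} of $d'$ satisfies
\[
f'(S)\ge(1-t)f(S)+\frac{tk(N-k)}{2}-\min(k,N-k)\ge C\min(k,N-k).
\]
Thus $d'$ is the list of excesses of a playable game, and $\nrm{d'-d}\le tN/2+1=2C+3$.

The number of score sequences of length $N$ is $\Theta(4^NN^{-5/2})$, by Winston and Kleitman \cite{WK} and Kim and Pittel \cite{KP}. For odd $N>4C$, part (1) maps the score sequences of length $N-4C$ injectively to playable sequences of length $N$. For smaller odd $N$, the balanced sequence is playable. This proves the last statement.
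\end{proof}

\subsection{What the Scores can Say About Coexistence}

The intransitivity of a competitive network is often summarized by a statistic of its scores, such as their variance \cite{LS}. In the tournament model with an odd number of species, Theorem \ref{main} limits what any such statistic can show. Even the full list of scores cannot rule out the coexistence of all species unless its upset rate is below an absolute constant, although the upset rate ranges up to about $N/4$. This is a statement about the existence of a network with the given scores, and it says nothing about a typical one.

For a card game modeled by an $RPS$ with an odd number $N$ of decks, Corollary \ref{cons} has a similar meaning. Take any list of win rates against a uniformly random opponent that some such game achieves. Then there is a game with the same win rates, up to $O(1/N)$ for each deck, in which every deck sees play.

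The remaining gap is in the constant.

\begin{ques}[The Playability Threshold]
What is the infimum of the numbers $C$ such that every score sequence of odd length with $\rho\ge C$ is playable? It is finite by Theorem \ref{main}, and at least $2$ by Example \ref{two}.
\end{ques}

\end{document}
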